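\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{props}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\VM}{V_{\mathrm{Mar}}}

\begin{document}

\begin{frontmatter}

\title{An Osgood Criterion for the Sufficiency of Markov Controls under General L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when feedback controls whose closed-loop equation has a strong solution achieve the value of a control problem driven by L\'evy noise. The coefficients are Lipschitz in the state, the action set is compact, and the rewards are bounded and continuous. No moments, ellipticity or convexity are assumed. A gauge $\omega$ bounds the small-scale noise produced by a change of action. For any action set with at least two points, Markov controls suffice for all problems with gauge $\omega$, in all dimensions, if and only if $\int_0^1 dr/\omega(r)=\infty$. When the integral converges, we construct a scalar, uniformly elliptic system in which only monotone feedbacks can have strong solutions.
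\end{abstract}

\end{frontmatter}

\section{Introduction}

The dynamic programming principle (DPP) says that the value function of a control problem satisfies
\[
 V(s,x)=\sup_{u\in\mathcal A_s}\E\Big(\int_s^\tau f(t,X_t,u_t)\,dt+V(\tau,X_\tau)\Big)
\]
at every stopping time $\tau$. It suggests that the controller needs to know only the time and the present state, so that nothing is lost by using Markov controls $u_t=a(t,X_{t-})$. In the strong formulation this does not follow from the DPP. The control must be adapted to the given noise, so the closed-loop equation must have a strong solution. Nearly optimal feedbacks may have to be discontinuous, and then they make the coefficients of the noise discontinuous.

The DPP itself holds very generally. Goldys and Wu \cite{GW} obtained it in the strong formulation for an arbitrary L\'evy measure, without moments, by removing the large jumps; see also Bondi and Priola \cite{BP}. Less is known about Markov controls. For diffusions, Krylov \cite[Chapter 5]{Kry80} constructs nearly optimal Markov strategies under additional nondegeneracy or convexity hypotheses. Without such hypotheses one can use other classes, such as adjoint Markov policies \cite{Kry87} or piecewise constant policies \cite{Kry99}, which use more than the present state. Pradhan and Y\"uksel \cite{PY} prove near optimality of smooth policies when the diffusion matrix is nondegenerate and uncontrolled. Cox and Robinson \cite{CR} study a planar problem whose natural optimal feedback has no strong solution, and ask whether feedback controls still achieve its value.

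Individual equations without strong solutions or without pathwise uniqueness are well known \cite{Bar82,BBC04}. They do not settle the question of the value, because the controller may perturb the feedback. For instance, Prokaj \cite{Pro13} showed that Tanaka's equation becomes strongly solvable when its switching point moves along an independent Brownian path. To prove a loss of value one must exclude all nearly optimal Borel feedbacks at once.

In this work we give an integral test for the sufficiency of Markov controls in the setting of \cite{GW}. We consider the difference between the noises produced by two actions. Roughly speaking, we assume that it leaves a ball of radius $r$ at rate at most of order $\omega(r)/r^2$. The noise common to all actions and the large jumps are not restricted. If
\begin{equation}\label{osgood}
 \int_0^1\frac{dr}{\omega(r)}=\infty,
\end{equation}
then for each initial condition there are nearly optimal feedbacks which take finitely many values and have pathwise unique strong solutions. If \eqref{osgood} fails and there are at least two actions, then some system with gauge $\omega$ admits only monotone feedbacks, and for suitable rewards these earn an arbitrarily small fraction of the value. This happens even when the action set is an interval. For $\omega(r)=r(\log(1/r))^p$ near zero, the dividing exponent is $p=1$. For $\alpha$-stable jumps and an uncontrolled Brownian coefficient, Markov controls suffice for all problems exactly when $\alpha\le1$.

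The proof of sufficiency moves the switching surfaces along two small fixed paths. The first makes the feedback nearly optimal, and the second makes the closed-loop equation well posed. It uses a variant of Krylov's method of shaking the coefficients \cite{Kry00}, Le Gall's use of convex combinations of two solutions \cite{LeG83}, and averaging along an irregular curve in the spirit of Catellier and Gubinelli \cite{CG16}.

The proof of necessity compares a strong solution with its copy under a slightly perturbed noise, an idea due to Tsirelson \cite{Tsi97}. We measure their distance by a potential kernel, as Komatsu \cite{Kom82} did for stable noise, and add a corrector of Zvonkin's type \cite{Zvo74}. The closest earlier result is that of Fournier \cite{Fou13}, where a monotonicity condition is part of a sufficient condition for pathwise uniqueness under asymmetric stable noise. Here monotonicity is shown to be necessary, among all Borel feedbacks, for noises constructed arbitrarily close to the threshold \eqref{osgood}.

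Section 2 describes the control problem and states the results. Section 3 contains the auxiliary results. Sufficiency is proved in Section 4 and necessity in Section 5.

\section{Problem Formulation}

Fix $T>0$ and put $\R^q_0=\R^q\setminus\{0\}$. Let $W$ be a finite-dimensional Brownian motion. Let $N$ be an independent Poisson random measure on $[0,T]\times\R_0^q$ with intensity $dt\,\nu(d\eta)$, where $\int(1\wedge|\eta|^2)\nu(d\eta)<\infty$, and let $\tilde N$ be the compensated measure. We write $(\mathcal F^s_t)$ for the usual augmentation of the filtration generated by the increments of $W$ and $N$ after time $s$.

Let $A\subset\R^\ell$ be compact, and let $\mathcal A_s$ be the set of $A$-valued, $(\mathcal F_t^s)$-predictable processes. For $u\in\mathcal A_s$, the state $X=X^{u,s,x}$ starts from $X_s=x\in\R^d$ and solves
\begin{equation}\label{sde}
\begin{split}
 dX_t={}&b(t,X_{t-},u_t)\,dt+\sigma(t,X_{t-},u_t)\,dW_t
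 +\int_{|\eta|<1}\gamma(t,X_{t-},u_t,\eta)\,\tilde N(dt,d\eta)\\
 &+\int_{|\eta|\ge1}\gamma(t,X_{t-},u_t,\eta)\,N(dt,d\eta).
\end{split}
\end{equation}
The following assumption is that of \cite{GW}, and is in force throughout.

\medskip
\noindent\textbf{Assumption 1.} The functions $b$ and $\sigma$ are continuous, and are Lipschitz in $x$ uniformly in $(t,u)\in[0,T]\times A$. The function $\gamma$ is Borel, and is continuous in $(t,x,u)$ for each $\eta$. For each $M\ge1$ there is $C_M$ such that, for $u\in A$ and $|\eta|<M$,
\begin{align*}
 |\gamma(t,x,u,\eta)-\gamma(t,y,u,\eta)|&\le C_M|\eta||x-y|,\\
 |\gamma(t,x,u,\eta)|&\le C_M|\eta|(1+|x|).
\end{align*}

For bounded continuous rewards $f$ on $[0,T]\times\R^d\times A$ and $h$ on $\R^d$, set
\[
 V^u(s,x)=\E\Big(\int_s^Tf(t,X_t,u_t)\,dt+h(X_T)\Big),\qquad
 V(s,x)=\sup_{u\in\mathcal A_s}V^u(s,x).
\]
A \emph{feedback} is a Borel map $a:[0,T]\times\R^d\to A$. Its \emph{closed-loop equation} is \eqref{sde} with $u_t=a(t,X_{t-})$. A solution is \emph{strong} if it is adapted to $(\mathcal F^s_t)$. In that case $u$ belongs to $\mathcal A_s$, and we call it a \emph{Markov control} at $(s,x)$. Uniqueness is not required. Let $\VM(s,x)$ be the supremum of $V^u(s,x)$ over these controls. Clearly $\VM\le V$.

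A \emph{gauge} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(r)\ge r$. For $u,v\in A$ write
\[
 \Gamma(\eta)=\gamma(t,x,u,\eta)-\gamma(t,x,v,\eta).
\]

\noindent\textbf{Assumption 2.} For each $R$ there is $C_R$ such that, for $t\in[0,T]$, $|x|\le R$, $u,v\in A$ and $r\in(0,1]$,
\begin{equation}\label{A2}
\begin{split}
 |\sigma(t,x,u)-\sigma(t,x,v)|^2&+\int_{|\eta|<1}(r^2\wedge|\Gamma|^2)\,d\nu\\
 &+r\,\Big|\int_{|\eta|<1,\ |\Gamma|>r}\Gamma\,d\nu\Big|\le C_R\,\omega(r).
\end{split}
\end{equation}

After division by $r^2$, the left side is Pruitt's function \cite{Pru81} of the L\'evy martingale by which the two actions differ at $(t,x)$. We can now state the two main results.

\begin{theorem}\label{thm:suff}
\textbf{(Sufficiency)} Let Assumptions 1 and 2 hold with a gauge satisfying \eqref{osgood}. For every $(s,x)\in[0,T)\times\R^d$ and $\varepsilon>0$ there is a feedback, taking finitely many values, with the following properties.
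\begin{enumerate}
\item From every initial condition, its closed-loop equation has a pathwise unique strong solution.
\item The resulting Markov control $u$ at $(s,x)$ satisfies $V^u(s,x)\ge V(s,x)-\varepsilon$.
\end{enumerate}
In particular, $\VM=V$.
\end{theorem}

If $A$ has at least two points, we fix an affine map $\pi:\R^\ell\to\R$ with $\min_A\pi=0$ and $\max_A\pi=1$.

\begin{theorem}\label{thm:nec}
\textbf{(Necessity)} Let $A$ have at least two points, and let $\omega$ be a gauge for which \eqref{osgood} fails. Let $\nu$ be any L\'evy measure without atoms such that
\begin{equation}\label{tail}
 \liminf_{r\to0}\frac{r^2\,\nu(|\eta|>r)}{\omega(r)}>0 .
\end{equation}
There is a bounded scalar coefficient $\gamma(u,\eta)$, smooth in $u$ for each $\eta$, such that the system
\begin{equation}\label{bad}
 dX_t=dW_t+\int_{|\eta|<1}\gamma(u_t,\eta)\,\tilde N(dt,d\eta),
\end{equation}
with $W$ one-dimensional, satisfies Assumptions 1 and 2 and has the following properties at every $(s,x)\in[0,T)\times\R$.
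\begin{enumerate}
\item If the closed-loop equation of a feedback $a$ has a strong solution from $(s,x)$, then for a.e.\ $t\in(s,T)$ the function $\pi(a(t,\cdot))$ agrees a.e.\ with a nondecreasing function.
\item For every $\varepsilon>0$ there is a smooth $f$ with $|f|\le1$ such that, with $h=0$,
\[
 \VM(s,x)\le\varepsilon,\qquad V(s,x)\ge (T-s)/3.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
Let $\omega$ be a gauge and let $A$ have at least two points. Then $\VM=V$ for all dimensions, L\'evy measures, rewards and coefficients satisfying Assumptions 1 and 2 if and only if \eqref{osgood} holds.
\end{corollary}

\begin{proof}
One direction is Theorem \ref{thm:suff}. If \eqref{osgood} fails for $\omega$, it also fails for the gauge $\omega(r)\wedge\sqrt r$. Apply Theorem \ref{thm:nec} to this gauge and to $\nu(d\eta)=|\eta|^{-5/2}d\eta$ on $\R_0$.
\end{proof}

\begin{corollary}
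Consider systems satisfying Assumption 1 in which $\sigma$ does not depend on the action.
\begin{enumerate}
\item If $\omega(r)=r+\int_{|\eta|<1}(r|\eta|\wedge|\eta|^2)\,\nu(d\eta)$ satisfies \eqref{osgood}, then $\VM=V$. This is the case whenever $\nu(|\eta|>r)=O(1/r)$ as $r\to0$.
\item If $\nu$ is symmetric and $\gamma$ is odd in $\eta$, it is enough that the gauge $\omega(r)=r+\int_{|\eta|<1}(r^2\wedge|\eta|^2)\,\nu(d\eta)$ satisfies \eqref{osgood}.
\item If $\nu\ne0$ is an $\alpha$-stable L\'evy measure, then $\VM=V$ for all such systems and all rewards if and only if $\alpha\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Locally $|\Gamma|\le C|\eta|$, which gives \eqref{A2} in the first case. The tail bound there gives $\omega(r)=O(r\log(1/r))$. In the second case the last integral in \eqref{A2} vanishes. For the third assertion use the first if $\alpha\le1$, and Theorem \ref{thm:nec} with $\omega(r)=r^{2-\alpha}$ if $\alpha>1$.
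\end{proof}

\begin{remark}
Corollary \ref{cor:iff} concerns the whole class of systems with a given gauge. An individual system may have $\VM=V$ although \eqref{osgood} fails, and we do not decide the particular problem of \cite{CR}. The feedback in Theorem \ref{thm:suff} depends on $(s,x)$ and is only Borel in time. The smoothness in $u$ in Theorem \ref{thm:nec} is not uniform in $\eta$.
\end{remark}

Below, $C$ and $c$ are positive constants whose values may change, and $F\asymp G$ means $cG\le F\le CG$.

\section{Auxiliary Results}

Let $\tau_M$ be the first time after $s$ at which $N$ has an atom with $|\eta|\ge M$. As in \cite{GW}, deleting these atoms gives a truncated state. It agrees with $X$ on $[s,\tau_M)$, and $\Prob(\tau_M\le T)\le T\nu(|\eta|\ge M)\to0$. The following facts hold in any filtration for which $W$ and $N$ are a Brownian motion and a Poisson random measure.

\begin{lemma}\label{lem:basic}
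Fix $(s,x)$.
\begin{enumerate}
\item We have $\sup_u\Prob(\sup_{t}|X^u_t|\ge R)\to0$ as $R\to\infty$.
\item If the stopping time $\tau$ does not exceed the exit time of $X^u$ from the ball of radius $R$, then $\E(1\wedge|X^u_{t\wedge\tau}-X^u_{t'\wedge\tau}|)\le C_R|t-t'|^{1/2}$.
\item If $u^m\to u$ in $dt\otimes\Prob$-measure, then $X^{u^m}\to X^u$ uniformly in probability, and $V^{u^m}(s,x)\to V^u(s,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the truncated equation, Doob's and Gronwall's inequalities bound $\E\sup_t|X^u_t|^2$ uniformly in $u$. They also bound $\E\sup_t|X_t^{u^m}-X^u_t|^2$ by a multiple of the squared $L^2$ distance between the coefficients evaluated at $(X^u,u^m)$ and at $(X^u,u)$. This distance tends to zero by dominated convergence. Letting $M\to\infty$ proves 1 and 3. For 2, an atom with $|\eta|\ge1$ occurs between $t$ and $t'$ with probability at most $C|t-t'|$, and the remaining terms are estimated in $L^2$.
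\end{proof}

We call the data \emph{reduced} if $b,\sigma,\gamma,f,h$ vanish for $x$ outside a compact set, and $\gamma=0$ for large $|\eta|$. Let $L^a$ be the generator of \eqref{sde} under a constant action $a$.

\begin{lemma}\label{lem:smooth}
Let the data be reduced. Let $a\in A$ and $0\le t'<t''\le T$, and let $g$ be continuous with compact support. On $[t',t'']\times\R^d$ put
\[
 w(t,y)=\E\Big(\int_t^{t''}f(r,X^{a,t,y}_r,a)\,dr+g(X^{a,t,y}_{t''})\Big).
\]
For each $\varepsilon>0$ there is a bounded Lipschitz function $v$, piecewise linear in $t$ and smooth in $y$ with bounded derivatives, such that
\[
 |v-w|\le\varepsilon,\qquad \partial_tv+L^av+f(\cdot,\cdot,a)\ge-\varepsilon .
\]
\end{lemma}

\begin{proof}
We omit $a$ from $f$. The function $w$ is continuous and has compact support. Choose $K$ so large that both $w$ and $f$ satisfy
\[
 |F(t,y)-F(t,y')|\le\varepsilon+\tfrac K2|y-y'|^2 .
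\]
Let $X=X^{a,t,y}$, $X'=X^{a,t,y'}$ and $|z|\le\delta$. By Assumption 1, the drift of $|X-z-X'|^2$ is at most $C_0(|X-z-X'|^2+\delta^2)$, where $C_0$ does not depend on $\delta$. Put
\[
 p(t,y)=Ke^{(C_0+1)(T-t)}(|y|^2+\delta^2),\qquad
 w^\sharp(t,y)=\sup_{y'}\big(w(t,y')-p(t,y-y')\big).
\]
The drift of $p(r,X_r-z-X'_r)$ is then at most $-\frac K2|X_r-X'_r|^2$. Using the Markov property of $X'$, we get for $r\in[t,t'']$
\begin{align*}
 &\E\Big(w^\sharp(r,X_r-z)+\int_t^r(f(\rho,X_\rho)+\varepsilon)\,d\rho\Big)\\
 &\qquad\ge\E\Big(w(r,X'_r)+\int_t^rf(\rho,X'_\rho)\,d\rho\Big)-p(t,y-z-y')\\
 &\qquad=w(t,y')-p(t,y-z-y').
\end{align*}
Take the supremum over $y'$, and integrate in $z$ against a mollifier supported in $\{|z|\le\delta\}$. The spatial mollification $\tilde w$ of $w^\sharp$ therefore satisfies
\[
 \tilde w(t,y)\le\E\Big(\tilde w(r,X_r)+\int_t^r(f(\rho,X_\rho)+\varepsilon)\,d\rho\Big).
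\]
For small $\delta$ we have $|\tilde w-w|\le2\varepsilon$. The function $\tilde w$ and its space derivatives are continuous, and $\tilde w$ depends only on $t$ when $|y|$ is large.

By Dynkin's formula for $\tilde w(r,\cdot)$, the lower right derivative of $\tilde w$ in $t$ is at least $-(L^a\tilde w+f+\varepsilon)$. This function is uniformly continuous, so the inequality can be integrated in time. Let $v$ be the linear interpolation of $\tilde w$ on a fine time grid. Then $v$ and its first two space derivatives are uniformly close to those of $\tilde w$. Both assertions follow with $3\varepsilon$ in place of $\varepsilon$.
\end{proof}

Next we construct the path which regularizes the switching surfaces. If $d_1(t),d_2(t),\dots$ are the binary digits of $t/T$, put
\[
 \lambda(t)=\sum_{k\ge1}2^{-k}\big(d_{10k}(t)+d_{10k+1}(t)\big)\in[0,2].
\]

\begin{lemma}\label{lem:clock}
Let $Y$ be a measurable real process with $\E|Y_t-Y_{t'}|\le K|t-t'|^{1/3}$. Then, for all $\kappa>0$,
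\[
 \E\int_0^T1_{\{|Y_t+\lambda(t)|\le\kappa\}}\,dt\le C_T(1+K)\kappa .
\]
\end{lemma}

\begin{proof}
We may take $T=1$. Let $g\ge1_{[-\kappa,\kappa]}$ be continuous with compact support and integral at most $3\kappa$. Let $I$ be a dyadic interval of length $2^{-n}$, and put $k_0=\lfloor n/10\rfloor$.

For $t$ uniform on $I$, the terms of $\lambda(t)$ with $k>k_0$ form the sum of two independent uniform variables on $[0,2^{-k_0}]$, and are independent of the other terms. So $\lambda(t)$ has a density which is bounded by $2^{k_0}$ and has Lipschitz constant at most $4^{k_0}\le2^{n/5}$. Hence $F_I(y)=\int_Ig(y+\lambda(t))\,dt$ has Lipschitz constant at most $3\kappa2^{-4n/5}$, and $F_{[0,1]}\le3\kappa$.

Let $S_n=\sum_{|I|=2^{-n}}F_I(Y_{\min I})$. Then
\[
 \E|S_{n+1}-S_n|\le CK\kappa\,2^{n}2^{-4n/5}2^{-n/3}=CK\kappa\,2^{-2n/15}.
\]
Since $S_n\to\int_0^1g(Y_t+\lambda(t))\,dt$ in $L^1$, summation proves the lemma.
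\end{proof}

A \emph{switching rule} is a feedback of the following form. We are given actions $a_1,\dots,a_J$, a number $\delta_0>0$, a finite partition of $[0,T]$ into intervals, and bounded functions $y_1,\dots,y_J$ on $[0,T]\times\R^d$. On each interval of the partition these functions are uniformly Lipschitz in $x$ and uniformly $1/3$-H\"older in $t$. We set $a(t,x)=a_i$, where $i$ is the smallest index maximizing
\[
 y_i(t,x)+i\delta_0\lambda(t).
\]
Given such a rule and an initial condition $(s,x)$, the \emph{defect} of a control $u$ is
\[
 D(u)=\E\int_s^T1_{\{u_t\ne a(t,X^u_t)\}}\,dt .
\]
For $t>s$, let $[t]_m$ be the last point of the grid $s+m^{-1}\mathbb Z$ strictly before $t$. The relation $u^m_t=a(t,X^{u^m}_{[t]_m})$ defines $u^m\in\mathcal A_s$ recursively. We call these the \emph{sampled controls} of the rule.

\begin{props}\label{prop:rule}
For every switching rule and every $(s,x)$, we have $D(u^m)\to0$. If Assumption 2 and \eqref{osgood} hold, the closed-loop equation has a pathwise unique strong solution, and its control $u$ satisfies $V^{u^m}(s,x)\to V^u(s,x)$.
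\end{props}

\begin{proof}
\emph{Step 1: time spent near the switching surfaces.} For $i\ne j$ put $z_{ij}=y_i-y_j+(i-j)\delta_0\lambda$, and let $L$ be a common Lipschitz constant in $x$ of these functions. Let $X,X'$ be the states of any two controls $u,u'$, both started at $(s,x)$. Let $\tau\le T$ be a stopping time not exceeding their exit times from the ball of radius $R$. Apply Lemmas \ref{lem:basic} and \ref{lem:clock} on each interval of the partition, keeping the process $Y$ constant outside that interval. For $\vartheta\in[0,1]$ this gives
\begin{equation}\label{occ}
 \E\int_s^\tau1_{\{|\vartheta z_{ij}(t,X_t)+(1-\vartheta)z_{ij}(t,X'_t)|\le\kappa\}}\,dt\le C_R\,\kappa,
\end{equation}
where $C_R$ does not depend on the controls.

Suppose that $a(t,y)\ne a(t,y')$, and let $i,j$ be the indices selected at $y,y'$. Then $z_{ij}(t,y)\ge0\ge z_{ij}(t,y')$, and one inequality is strict by the rule for ties. Therefore
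\begin{equation}\label{near}
 |z_{ij}(t,y)|\le L|y-y'|
\end{equation}
and
\[
 \frac1{|y-y'|}\le\liminf_{\kappa\to0}\frac L\kappa\int_0^1
 1_{\{|\vartheta z_{ij}(t,y)+(1-\vartheta)z_{ij}(t,y')|\le\kappa\}}\,d\vartheta .
\]
By Fatou's lemma and \eqref{occ}, with $0/0=0$,
\begin{equation}\label{legall}
 \E\int_s^\tau\frac{1_{\{a(t,X_t)\ne a(t,X'_t)\}}}{|X_t-X'_t|}\,dt\le C_R .
\end{equation}
Also, \eqref{occ}, \eqref{near} and Lemma \ref{lem:basic} give, for $\kappa<1$,
\[
 D(u^m)\le T\,\Prob\big(\sup_t|X_t^{u^m}|\ge R\big)+C_R\big(\kappa+\kappa^{-1}m^{-1/2}\big).
\]
Letting $m\to\infty$, $\kappa\to0$ and $R\to\infty$ in turn proves the first assertion.

\emph{Step 2: stability.} Extend the gauge by $\omega(r)=\omega(1)r$ for $r>1$. Then \eqref{A2} holds for all $r>0$, since its left side is bounded for $|x|\le R$. We may assume that $\omega$ is smooth. Indeed, replacing $1/\omega(r)$ by a smooth average of $1/\omega(ry)$ over $y\in(1,2)$ increases $\omega$ and preserves \eqref{osgood}. For $\delta\in(0,1)$ define
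\[
 \Phi_\delta(r)=\int_\delta^r\frac{d\rho}{\omega(\rho)},\qquad
 \varphi(z)=\Phi_\delta\big(\sqrt{\delta^2+|z|^2}\big)\ge0 .
\]
Write $\varrho=\sqrt{\delta^2+|z|^2}$. Since $\Phi_\delta$ is increasing and concave,
\begin{equation}\label{taylor}
 |\nabla\varphi(z)|\le\frac1{\omega(\varrho)},\qquad
 \varphi(z+\xi)-\varphi(z)-\nabla\varphi(z)\cdot\xi\le\frac{|\xi|^2}{2\varrho\,\omega(\varrho)} .
\end{equation}

Now suppose also that $\tau\le\tau_M$, and use the truncated states. We claim that before $\tau$ the drift of $\varphi(X-X')$ is at most
\begin{equation}\label{drift}
 C_{R,M}\big(1+\varrho^{-1}1_{\{u_t\ne u'_t\}}\big),\qquad\text{where } z=X_t-X'_t .
\end{equation}
The jump of $X-X'$ is $\Gamma+\Xi$, where
\[
 \Gamma=\gamma(t,X',u,\eta)-\gamma(t,X',u',\eta),\qquad |\Xi|\le C_M|\eta|\varrho ,
\]
and $\Gamma=0$ if $u_t=u_t'$. The terms from $b$ and from $1\le|\eta|<M$ are at most $C(\varrho+1_{\{u_t\ne u'_t\}})/\omega(\varrho)$. They obey \eqref{drift} because $\omega(\varrho)\ge\varrho$. The Brownian term, and the term from $|\eta|<1$ with $|\Gamma|\le\varrho$, obey \eqref{drift} by \eqref{taylor} and \eqref{A2}.

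On the remaining set, where $|\eta|<1$ and $|\Gamma|>\varrho$, the integrand is at most
\[
 \Phi_\delta(\varrho+|\Gamma|)-\Phi_\delta(\varrho)-\nabla\varphi(z)\cdot\Gamma+C\varrho/\omega(\varrho).
\]
By \eqref{A2}, this set has measure at most $C\omega(\varrho)/\varrho^2$, and the integral of $\Gamma$ over it has norm at most $C\omega(\varrho)/\varrho$. So the last two terms contribute at most $C/\varrho$. The increment of $\Phi_\delta$ contributes at most
\[
 \int_\varrho^\infty\frac{\nu(|\eta|<1,\ |\Gamma|>r/2)}{\omega(r)}\,dr
 \le C\int_\varrho^\infty\frac{dr}{r^2}=\frac C\varrho .
\]
This proves \eqref{drift}.

If $u_t\ne u'_t$, then either $a(t,X_t)\ne a(t,X'_t)$ or one of the controls departs from the rule. Stop in addition when $|X-X'|$ exceeds a level $\kappa>\delta$. It\^o's formula, \eqref{legall} and \eqref{drift} give
\begin{equation}\label{stab}
 \Prob\big(\sup_t|X_t-X'_t|>\kappa\big)\le o_{R,M}
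 +C_{R,M}\frac{1+(D(u)+D(u'))/\delta}{\Phi_\delta(\kappa)} .
\end{equation}
Here $o_{R,M}\to0$ as $R,M\to\infty$, uniformly in the controls. By \eqref{osgood}, $\Phi_\delta(\kappa)\to\infty$ as $\delta\to0$.

\emph{Step 3: conclusion.} Two closed-loop solutions, in any filtration, have zero defect. They coincide by \eqref{stab}. The same estimate shows that $X^{u^m}$ is Cauchy for uniform convergence in probability. Its limit $X$ is c\`adl\`ag and $(\mathcal F^s_t)$-adapted.

By \eqref{near} and \eqref{occ} applied to $X^{u^m}$, the measure of the set where $a(t,X^{u^m}_t)\ne a(t,X_t)$ tends to zero. Since $D(u^m)\to0$, the controls $u^m$ converge in measure to $u_t=a(t,X_{t-})$. Lemma \ref{lem:basic} now gives $X=X^u$ and the convergence of the rewards.
\end{proof}

The last lemma supplies the noise for Theorem \ref{thm:nec}. For a L\'evy density $\mu$ on $\{0<|\rho|<1\}$ and $\beta\in(0,1)$, write
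\begin{gather*}
 \mathcal Lg(r)=\int_{|\rho|<1}\big(2g(r+\rho)+g(r-2\rho)-3g(r)\big)\mu(\rho)\,d\rho,\\
 Q(r)=|r|^\beta,\qquad
 \mathcal M(r)=\int_{|\rho|<1}\min\Big(|\rho|^\beta,\frac{|\rho|^{1+\beta}}{|r|}\Big)\mu(\rho)\,d\rho .
\end{gather*}

\begin{lemma}\label{lem:noise}
Let $\omega$ be a gauge for which \eqref{osgood} fails. There are $\beta\in(1/2,1)$, $\theta\in(0,\beta(1-\beta))$, a L\'evy density $\mu$ and a function $G$ on $\R$ with the following properties.
\begin{enumerate}
\item For $r\in(0,1]$ and $L\ge1$,
\[
 \int(r^2\wedge\rho^2)\mu(\rho)\,d\rho\le C\omega(r),\qquad
 \int_{|\rho|>Lr}\mu(\rho)\,d\rho\le\frac{C\omega(r)}{\sqrt L\,r^2}.
\]
\item The function $G$ is even, bounded and uniformly continuous, and $G(0)=0$. It is smooth away from $0$, and for $r\ne0$
\[
 |G^{(k)}(r)|\le C_k|r|^{-k},\qquad G(r)\ge c(1\wedge|r|)^\theta,\qquad
 \mathcal LG(r)\ge-\frac1r-C .
\]
\item The function $\mathcal M$ is locally integrable, and is bounded on $\{|r|\ge1/10\}$. For $r\ne0$, the integral of the absolute value of the integrand of $\mathcal LQ(r)$ is at most $C\mathcal M(r)$. For $0<|r|\le1/10$,
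\[
 \mathcal LQ(r)\ge c\mathcal M(r),\qquad \mathcal M(r)\ge c|r|^{\beta-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A regular symbol.} For $\theta\in(0,1/4]$, to be fixed later, put
\[
 k(y)=y^{\theta-1}(1+y)^{-2\theta},\quad
 w(r)=\int_0^1k(r/\rho)\frac{d\rho}{\rho\,\omega(\rho)},\quad
 \Lambda(\xi)=\frac{\xi^2}{w(1/\xi)},
\]
for positive arguments. Since $k$ and $1/\omega$ are integrable, so is $w$. Integrating only over $\rho\in(r/2,r)$ gives $w(r)\ge c/\omega(r)$ for $r\le1$. Moreover $|yk'/k+1|\le\theta$ and $|(y\partial_y)^jk|\le C_jk$. Consequently,
\begin{equation}\label{Lambda}
 \int_0^\infty\frac{d\xi}{\Lambda(\xi)}<\infty,\qquad
 \Big|\frac{\xi\Lambda'}{\Lambda}-1\Big|\le\theta,\qquad
 |(\xi\partial_\xi)^j\Lambda|\le C_j\Lambda,
\end{equation}
and $r^2\Lambda(1/r)\le C\omega(r)$ for $r\le1$. As $\Lambda$ is increasing, the first property implies $\Lambda(\xi)\ge c\xi$.

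\emph{A L\'evy density whose symbol has constant argument.} Write
\[
 3-2e^{iy}-e^{-2iy}=K_1(y)-iK_2(y),
\]
so that $K_1(y)=3-2\cos y-\cos2y\ge0$ and $K_2(y)=2\sin y-\sin2y$. Both are $O(1\wedge y^2)$. Let
\[
 (K\star F)(\xi)=\int_0^\infty K(y)F(\xi/y)\,\frac{dy}y .
\]
By \eqref{Lambda}, the ratio $y\Lambda(\xi/y)/\Lambda(\xi)$ lies between $y^\theta$ and $y^{-\theta}$. Frullani's formula gives $\int_0^\infty K_2(y)y^{-2}dy=2\log2>0$. Hence there is an absolute $\theta_0\le 1/4$ such that, for $\theta\le\theta_0$,
\[
 K_1\star\Lambda\asymp\Lambda,\qquad K_2\star\Lambda\asymp\Lambda,
\]
with absolute constants. For a small absolute constant $c_0>0$ and all $\rho\ne0$, define
\begin{equation}\label{mu}
 \mu(\rho)=\frac{\big(K_2\star\Lambda-c_0\operatorname{sgn}(\rho)\,K_1\star\Lambda\big)(1/|\rho|)}{2|\rho|}
 \asymp\frac{\Lambda(1/|\rho|)}{|\rho|}.
\end{equation}
These constants are again absolute. The density in the lemma is the restriction to $|\rho|<1$. Assertion 1 follows from \eqref{Lambda} and \eqref{mu}.

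Let $\psi=K_1\star(K_2\star\Lambda)=K_2\star(K_1\star\Lambda)$. Then $\psi\asymp\Lambda$ and $|(\xi\partial_\xi)^j\psi|\le C_j\psi$. For $\xi>0$,
\begin{equation}\label{phase}
 \int_\R\big(3-2e^{i\rho\xi}-e^{-2i\rho\xi}\big)\mu(\rho)\,d\rho=(1+ic_0)\psi(\xi).
\end{equation}

\emph{The function $G$.} Set
\[
 G(r)=\frac1{c_0}\int_0^\infty\frac{1-\cos r\xi}{\psi(\xi)}\,d\xi .
\]
It is bounded, uniformly continuous and positive away from $0$, with a positive limit at infinity. Substituting $y=|r|\xi$ and differentiating under the integral gives the bounds on its derivatives. For $|r|\le1$, integration over $1/|r|\le\xi\le2/|r|$ gives $G(r)\ge c/(|r|\Lambda(1/|r|))\ge c|r|^\theta$.

Let $\mathcal L_\infty$ be defined like $\mathcal L$, but with integration over all $\rho\ne0$. By \eqref{phase},
\[
 \mathcal L_\infty(1-\cos r\xi)=\psi(\xi)(\cos r\xi-c_0\sin r\xi).
\]
Let $\phi\in C_c^\infty(\R\setminus\{0\})$. The adjoint of $\mathcal L_\infty$ maps $\phi$ into $L^1$. Fubini's theorem and the Riemann--Lebesgue lemma therefore give
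\[
 \int\phi\,\mathcal L_\infty G\,dr
 =\int_0^\infty\!\!\int\phi(r)\big(c_0^{-1}\cos r\xi-\sin r\xi\big)\,dr\,d\xi
 =-\int\frac{\phi(r)}r\,dr .
\]
So $\mathcal L_\infty G(r)=-1/r$ for $r\ne0$. Since $G$ is bounded, so is $\mathcal L_\infty G-\mathcal LG$. This proves 2.

\emph{The function $Q$.} Take $\beta\in(1/2,1)$ and put $q_\beta(y)=2|1+y|^\beta+|1-2y|^\beta-3$. The integrand of $\mathcal LQ(r)$ is $|r|^\beta q_\beta(\rho/r)\mu(\rho)$. We have $|q_\beta(y)|\le C(y^2\wedge|y|^\beta)$, and $\mu(\rho)\le C|\rho|^{-2-\theta}$ for $|\rho|<1$. These bounds give the first two sentences of 3.

For $0<|r|\le1/10$ let $I(r)=\int_{3|r|\le|\rho|<1}|\rho|^\beta\mu(\rho)\,d\rho$. By \eqref{Lambda} and \eqref{mu}, with absolute constants,
\[
 |r|^\beta\Lambda(1/|r|)\le CI(r),\qquad \mathcal M(r)\asymp I(r).
\]
In particular $\mathcal M(r)\ge c|r|^{\beta-1}$. For $|y|\ge3$ we have $q_\beta(y)\ge c|y|^\beta$. For $|y|\le3$ we have $q_\beta(y)\ge-o_\beta\,y^2$, where $o_\beta\to0$ as $\beta\to1$. Indeed, for $|y|\le1/4$ this follows from Taylor's formula, and elsewhere from the uniform convergence of $q_\beta$ to $q_1\ge0$. Thus
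\[
 \mathcal LQ(r)\ge(c-Co_\beta)I(r),
\]
with $c$ and $C$ absolute. We can therefore fix $\beta$, independently of $\theta$, so that $c-Co_\beta>0$. Finally we fix $\theta<\min(\theta_0,\beta(1-\beta))$.
\end{proof}

\section{The Proof of Sufficiency}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
By Proposition \ref{prop:rule}, it is enough to find a nearly optimal switching rule. Fix $(s,x)$ and $\varepsilon\in(0,1)$. In this proof, $C$ depends only on $T$, $\|f\|_\infty$ and $\|h\|_\infty$.

\emph{Step 1: reduction to finitely many actions.} Choose $M$ and $R$ so that, for every control, the event
\[
 \{\tau_M\le T\}\cup\{\sup\nolimits_t|X_t|\ge R\}
\]
has probability at most $\varepsilon$. Multiply $b,\sigma,\gamma,f,h$ by a smooth cutoff in $x$, with values in $[0,1]$ and equal to one on the ball of radius $R$. Set $\gamma=0$ for $|\eta|\ge M$. The resulting data are reduced, and we mark the corresponding objects with a bar. For every control, $|V^u(s,x)-\bar V^u(s,x)|\le C\varepsilon$.

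Step controls taking finitely many values are dense in $\mathcal A_s$ for convergence in measure. By Lemma \ref{lem:basic}, there are times $s=t_0<\dots<t_n=T$, actions $a_1,\dots,a_J$, and a control $u$ with values in these actions, constant on each $(t_k,t_{k+1}]$, such that $\bar V^u(s,x)\ge V(s,x)-C\varepsilon$. Starting from $g_n=\bar h$, define backwards
\begin{align*}
 w_i^k(t,y)&=\E\Big(\int_t^{t_{k+1}}\bar f(r,\bar X^{a_i,t,y}_r,a_i)\,dr+g_{k+1}(\bar X^{a_i,t,y}_{t_{k+1}})\Big),\\
 g_k(y)&=\max_i w^k_i(t_k,y).
\end{align*}
These functions are continuous with compact support. Conditioning successively at the times $t_k$ gives
\begin{equation}\label{g0}
 g_0(x)\ge\bar V^u(s,x)\ge V(s,x)-C\varepsilon .
\end{equation}
Lemma \ref{lem:smooth} provides functions $v^k_i$ on $[t_k,t_{k+1}]\times\R^d$ with
\begin{equation}\label{vik}
 |v_i^k-w_i^k|\le\varepsilon/n,\qquad
 \partial_tv_i^k+\bar L^{a_i}v^k_i+\bar f(\cdot,\cdot,a_i)\ge-\varepsilon .
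\end{equation}
We write $C_*$ for constants which may depend on all these choices, but not on the parameters $\kappa,\delta\in(0,1)$ introduced next.

\emph{Step 2: a family of rules.} For a $1/3$-H\"older path $\zeta:[s,T]\to\R^J$, let $a^\zeta$ be the switching rule with $\delta_0=\delta/(2J)$ and
\[
 y_i(t,y)=v_i^k(t,y)+\kappa\zeta^i_t\qquad\text{for } t\in(t_k,t_{k+1}].
\]
For $t\le s$ put $y_i=0$. If $y_i>y_j+\delta$ for all $j\ne i$, then the rule selects $a_i$, because $0\le\lambda\le2$.

Let $u^{m,\zeta}$ and $\bar u^{m,\zeta}$ be the sampled controls of this rule for the original and the reduced system. The two controls and their states coincide until $\tau_M$ or the exit from the ball. Hence
\begin{equation}\label{compare}
 \big|V^{u^{m,\zeta}}(s,x)-\bar V^{\bar u^{m,\zeta}}(s,x)\big|\le C\varepsilon .
\end{equation}

\emph{Step 3: averaging over the path.} Let $B$ be a $J$-dimensional Brownian motion independent of $(W,N)$. On the product space, consider the control $\bar u^{m,B}$ and its reduced state $\bar X$. Both are adapted to the filtration of $(W,N,B)$. Conditionally on $B=\zeta$, they are the sampled control of $a^\zeta$ and its state. By Proposition \ref{prop:rule} and dominated convergence, the defect averaged over $B$, which we call $D_m$, tends to zero.

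On $[t_k,t_{k+1}]$ put $Y^i_t=v^k_i(t,\bar X_t)+\kappa B^i_t$. The first summand is a bounded semimartingale with drift bounded by $C_*$, and it has zero covariation with $B$. For $i\ne j$, the continuous quadratic variation of $Y^i-Y^j$ therefore grows at rate at least $2\kappa^2$. Apply It\^o's formula to $\phi(Y^i-Y^j)$, where $\phi$ is smooth and convex, $\phi''\ge1_{[-\delta,\delta]}$ and $|\phi'|\le2\delta$. The jump corrections are nonnegative, so
\begin{equation}\label{layer}
 \E\int_{t_k}^{t_{k+1}}1_{\{|Y^i_t-Y^j_t|\le\delta\}}\,dt\le C_*\delta/\kappa^2 .
\end{equation}

Let $S$ be the convolution of $y\mapsto\max_iy_i$ with a mollifier supported in $[-\delta/2,\delta/2]^J$. Then $S$ is smooth and convex, $|S-\max|\le\delta$, and $\nabla S$ is a probability vector. Where $y_i>\max_{j\ne i}y_j+\delta$, the gradient is the $i$th unit vector. By convexity, the drift of $S(Y_t)$ is at least
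\[
 \sum_i\partial_iS(Y_t)\,\big(\partial_t+\bar L^{\bar u_t^{m,B}}\big)v^k_i(t,\bar X_t).
\]
This is always at least $-C_*$. By \eqref{vik}, it is at least $-\bar f(t,\bar X_t,\bar u^{m,B}_t)-\varepsilon$ whenever the control follows the rule and all the gaps $|Y^i_t-Y^j_t|$, $i\neq j$, exceed $\delta$.

At $t=t_k$ and $t=t_{k+1}$, the quantity $S(Y_t)$ differs from $g_k(\bar X_t)$ and $g_{k+1}(\bar X_t)$, respectively, by at most $\varepsilon/n+\delta+\kappa|B_t|$. Summing over $k$ and using \eqref{layer}, we obtain
\begin{align*}
 \E\Big(\int_s^T\bar f(t,\bar X_t,\bar u^{m,B}_t)\,dt+\bar h(\bar X_T)\Big)
 \ge{}&g_0(x)-C\varepsilon-2n\big(\delta+\kappa\,\E\sup_t|B_t|\big)\\
 &-C_*\big(\delta/\kappa^2+D_m\big).
\end{align*}
Choose first $\kappa$ and then $\delta$ so that the terms containing them add up to at most $\varepsilon$. Then let $m\to\infty$.

Let $u^\zeta$ be the Markov control of $a^\zeta$ in the original system. By Proposition \ref{prop:rule}, $V^{u^{m,\zeta}}(s,x)\to V^{u^\zeta}(s,x)$ for each $\zeta$. Together with \eqref{g0}, \eqref{compare} and dominated convergence, this gives
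\[
 \int V^{u^\zeta}(s,x)\,\Prob(B\in d\zeta)\ge V(s,x)-C\varepsilon .
\]
Some deterministic $1/3$-H\"older path $\zeta$ satisfies the same inequality. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{The Proof of Necessity}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
We use $\mu,G,Q,\mathcal M,\beta,\theta$ from Lemma \ref{lem:noise}.

\emph{Step 1: the system.} Consider marks
\[
 (\rho,z,k)\in\{0<|\rho|<1\}\times[-1,1]\times\mathbb Z/3\mathbb Z,
\]
and let $\Pi$ be the product of $\mu(\rho)\,d\rho$, $dz$ and counting measure. We first identify the marks with part of $\R^q_0$. By \eqref{tail} and Lemma \ref{lem:noise}, there is $L$ such that
\[
 \Pi(|\rho|>Lr)\le\nu(r<|\eta|<1)\qquad\text{for all }r>0.
\]
For $i\ge1$ let $S_i$ be the set of marks with $2^{-i}<|\rho|\le2^{1-i}$. Since $\nu$ has no atoms, we can choose successively disjoint Borel sets $B_i\subset\{2^{-i}/L<|\eta|<1\}$ with $\nu(B_i)=\Pi(S_i)$. Atomless standard measure spaces of equal finite mass are isomorphic up to null sets, so we may identify $(B_i,\nu)$ with $(S_i,\Pi)$. Under this identification $|\rho|\le2L|\eta|$. For all other $\eta$ we put $\gamma=0$.

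Let $(e_0,e_1,e_2)=(-1,0,1)$. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
 \gamma(u;\rho,z,k)=\rho\Big(e_k+\phi\Big(\frac{\pi(u)-z}{\rho^2}\Big)(e_{k+1}-e_k)\Big).
\]
Then $|\gamma|\le|\rho|$ and $\sum_k\gamma=0$, and Assumption 1 holds.

For fixed $(\rho,z)$, the three values of $\Gamma$ are $\xi,\xi,-2\xi$, for some $|\xi|\le|\rho|$. Hence $\sum_k\Gamma1_{\{|\Gamma|>r\}}$ vanishes unless $|\xi|\le r<2|\xi|$, and its absolute value is at most $2r1_{\{|\rho|>r/2\}}$. The left side of \eqref{A2} is thus at most $C\int(r^2\wedge\rho^2)\mu(\rho)\,d\rho\le C\omega(r)$. So Assumption 2 holds.

The image of $\Pi$ under $\gamma(u;\cdot)$ does not depend on $u\in A$. To see this, fix $\rho$. The transition interval $\pi(u)-\rho^2<z<\pi(u)$ lies in $[-1,1]$, and a change of $u$ only translates it. Outside that interval the three values of $\gamma$ are $-\rho,0,\rho$ in some order.

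It follows that under every control $X$ has the same deterministic characteristics, and is a L\'evy process with the same law. Let $P_t$ be its semigroup. Because of the Brownian part, $P_t$ has a positive smooth density $p_t$ with
\begin{equation}\label{heat}
 \|p_t\|_\infty\le Ct^{-1/2},\qquad\|p_t^{(j)}\|_1\le C_jt^{-j/2}.
\end{equation}

\emph{Step 2: a perturbed copy.} Suppose that a feedback $a$ has a strong solution $X=\mathcal X(W,N)$ from a given initial point at time $s$. Put $\chi=\pi\circ a$. For $\varepsilon\in(0,1/6)$, attach to each atom of $N$ an independent variable $\iota$, equal to $1$ and to $-1$ with probability $\varepsilon$ each, and otherwise equal to $0$. Obtain $N^\varepsilon$ by replacing each mark $(\rho,z,k)$ by $(\rho,z,k+\iota)$, leaving the other atoms unchanged.

The pair $(W,N^\varepsilon)$ has the same law as $(W,N)$. So $Y=\mathcal X(W,N^\varepsilon)$ solves the closed-loop equation driven by $(W,N^\varepsilon)$. For each $t$, as $\varepsilon\to0$,
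\begin{equation}\label{cosy}
 \E|X_t-Y_t|\to0,\qquad\E|\chi(t,X_t)-\chi(t,Y_t)|\to0 .
\end{equation}
In fact $\E|F(W,N)-F(W,N^\varepsilon)|\to0$ for every integrable functional $F$. This is clear for bounded $F$ depending on $N$ only through a set of finite intensity which is invariant under shifts of $k$. Such functionals are dense in $L^1$, and the two noises have the same law. This is where we use that the solution is strong.

\emph{Step 3: the generator of the pair.} In Steps 3 to 6, $x$ and $y$ are the two space variables, $r=x-y$, and a prime on a function of $(t,x)$ denotes $\partial_x$. Put
\[
 u=a(t,x),\qquad v=a(t,y),\qquad \Delta=\chi(t,x)-\chi(t,y).
\]
In the filtration of $W$, $N$ and the variables $\iota$, the pair $(X,Y)$ has space-time generator $\mathcal G=\mathcal S+\mathcal K$, where
\begin{align*}
 \mathcal SF={}&\partial_tF+\tfrac12(\partial_x+\partial_y)^2F
 +\int\big(F(x+\gamma_u,y+\gamma_u)-F(x,y)\big)\,d\Pi,\\
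 \mathcal KF={}&\int\E_\iota\big(F(x+\gamma_u,y+\gamma^\iota_v)-F(x+\gamma_u,y+\gamma_u)\big)\,d\Pi .
\end{align*}
Here $\gamma_u=\gamma(u;\rho,z,k)$ and $\gamma_v^\iota=\gamma(v;\rho,z,k+\iota)$. The sum over $k$ is taken first, which removes all gradient terms. By Step 1, $\mathcal S$ does not depend on $u$. It vanishes on functions of $r$ alone.

Let $\mathcal K^0$ be the operator $\mathcal K$ with $\phi$ replaced by $1_{(0,\infty)}$. The jumps in $\mathcal K^0$ are of the form $(\rho e_j,\rho e_{j'})$, with
\[
 j-j'=1_{\{z<\pi(u)\}}-1_{\{z<\pi(v)\}}-\iota \pmod 3 .
\]
Integrating over $z$ and $\iota$, we find $\mathcal K^0=m_+\mathcal K_++m_-\mathcal K_-$, where
\begin{gather*}
 m_\pm=2\varepsilon+(1-3\varepsilon)\max(\pm\Delta,0),\\
 \mathcal K_\pm F=\int\sum_k\big(F(x+\rho e_k,y+\rho e_{k\mp1})-F(x+\rho e_k,y+\rho e_k)\big)\mu(\rho)\,d\rho .
\end{gather*}
For an even function $g$ of $r$, we have $\mathcal K_\pm g=(\mathcal Lg)(\pm r)$.

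If $F$ has a modulus of continuity $\varpi$ in $y$, then
\begin{equation}\label{error}
 |\mathcal KF-\mathcal K^0F|\le\mathcal E(|\Delta|+\varepsilon),
\end{equation}
where $\mathcal E$ is bounded on $[0,2]$, depends on $F$ only through $\varpi$, and $\mathcal E(0+)=0$. Indeed, the two integrands agree unless $z$ lies in one of two transition intervals, of total length at most $2\rho^2$. On these intervals we estimate each integrand separately. The case $\iota\ne0$ has probability $2\varepsilon$. For $\iota=0$, we have $|\gamma_u-\gamma_v|\le 2\wedge(C|\Delta|/|\rho|)$, and the integrand of $\mathcal K^0$ vanishes unless $z$ lies between $\pi(u)$ and $\pi(v)$. So we can take
\[
 \mathcal E(\delta)=C\int\Big(\varpi(2)\big(\delta\rho^2+\delta\wedge\rho^2\big)
 +\rho^2\,\varpi\big(2\wedge(C\delta/|\rho|)\big)\Big)\mu(\rho)\,d\rho ,
\]
which tends to zero by dominated convergence.

We next bound the time spent near the diagonal. By Lemma \ref{lem:noise}, $\mathcal LQ(r)\ge c|r|^{\beta-1}-C$ for $r\ne0$. Let $Q_\delta$ be the convolution of $Q$ with an even mollifier supported in $[-\delta,\delta]$, where $\delta\le1$. The same lemma justifies exchanging $\mathcal L$ with this convolution. Since $2\varepsilon\le m_\pm\le2$, we get from \eqref{error}
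\[
 \mathcal GQ_\delta\ge c\,\varepsilon\,\delta^{\beta-1}1_{\{|r|\le\delta\}}-C .
\]
The states have finite second moments, so It\^o's formula yields
\begin{equation}\label{diag}
 \E\int_s^T1_{\{|X_t-Y_t|\le\delta\}}\,dt\le C\varepsilon^{-1}\delta^{1-\beta}.
\end{equation}

\emph{Step 4: cancellation away from the diagonal.} Fix $s<t_1<t_2\le T$. Choose smooth functions $\chi_n$ with bounded derivatives and values in $[0,1]$, converging to $\chi$ a.e. For $t\le t_2$ put
\begin{align*}
 U_n(t,x)&=\int_t^{t_2}P_{t'-t}\chi_n(t',\cdot)(x)\,dt',\\
 H_n(t,x,y)&=\int_0^1U_n'(t,y+\vartheta r)\,d\vartheta .
\end{align*}
Define $U$ and $H$ in the same way from $\chi$. By \eqref{heat}, the functions $U_n'$ and $H_n$ are bounded and $\beta$-H\"older in space, uniformly in $n$ and $t$, and they converge pointwise to $U'$ and $H$. Since
\begin{equation}\label{quot}
 rH_n(t,x,y)=U_n(t,x)-U_n(t,y),
\end{equation}
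we have for $r\ne0$
\begin{equation}\label{SH}
 \mathcal SH_n=-\frac{\chi_n(t,x)-\chi_n(t,y)}r .
\end{equation}

We claim that
\begin{equation}\label{KH}
 |\mathcal K_\pm H_n|\le C\mathcal M(r).
\end{equation}
Let $\Sigma$ be the sum over $k$ in $\mathcal K_\pm H_n$. H\"older continuity gives $|\Sigma|\le C|\rho|^\beta$. Next apply \eqref{quot} at each of the six points in $\Sigma$. The values of $U_n$ cancel, because $k\mapsto k\mp1$ is a permutation. Since also $\sum_k(e_k-e_{k\mp1})=0$, we obtain
\[
 r\Sigma=-\rho\sum_k(e_k-e_{k\mp1})\big(H_n(t,x+\rho e_k,y+\rho e_{k\mp1})-H_n(t,x,y)\big).
\]
Thus $|\Sigma|\le C|\rho|^{1+\beta}/|r|$ as well, and \eqref{KH} follows.

For a large constant $K$, define
\[
 \Psi_n(t,x,y)=\frac{G(r)}{1-3\varepsilon}+KQ(r)-H_n(t,x,y),
\]
and define $\Psi$ with $H$ in place of $H_n$. As $m_+-m_-=(1-3\varepsilon)\Delta$, Lemma \ref{lem:noise} gives
\[
 \frac{\mathcal K^0G}{1-3\varepsilon}\ge-\frac{\chi(t,x)-\chi(t,y)}r-C(m_++m_-).
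\]
Up to the difference $\chi-\chi_n$, the singular term here is cancelled by $-\mathcal SH_n$, by \eqref{SH}. For $|r|\le1/10$ we have $\mathcal K^0Q\ge c(m_++m_-)\mathcal M(r)$ and $\mathcal M(r)\ge c$. So $K$ can be chosen, independently of $n$ and $\varepsilon$, to absorb both $C(m_++m_-)$ and the terms \eqref{KH}. The functions $\Psi_n$ have a modulus of continuity in $y$ which is independent of $n$ and $\varepsilon$. By \eqref{error}, for $r\ne0$,
\begin{equation}\label{sub}
 \mathcal G\Psi_n\ge-\frac{|\chi-\chi_n|(t,x)+|\chi-\chi_n|(t,y)}{|r|}-\mathcal R_\varepsilon(t,x,y),
\end{equation}
where $\mathcal R_\varepsilon=C1_{\{|r|>1/10\}}+\mathcal E(|\Delta|+\varepsilon)$. By \eqref{cosy},
\begin{equation}\label{rem}
 o_\varepsilon:=\E\int_s^T\mathcal R_\varepsilon(t,X_t,Y_t)\,dt\to0\qquad\text{as }\varepsilon\to0 .
\end{equation}

\emph{Step 5: the diagonal.} It\^o's formula does not apply to $\Psi_n$ at $r=0$, so we modify it there. Increase $K$ if necessary so that $|H_n(t,x,y)-U_n'(t,x)|\le KQ(r)$. For small $\delta>0$, let $\tilde U_n$ be the mollification of $U_n$ in $x$ at scale $c\delta^{1/\beta}$, with $c$ chosen so that $|\tilde U_n'-U_n'|\le\delta$. Put
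\[
 \Theta(t,x)=3\delta-\tilde U_n'(t,x).
\]
Then $\mathcal K\Theta=0$, and $\mathcal S\Theta$ is the space derivative of the mollified $\chi_n$. Hence
\begin{equation}\label{Theta}
 \mathcal G\Theta\ge-C\delta^{-1/\beta}.
\end{equation}
Moreover, $\Psi_n-\Theta\ge G(r)-4\delta$ everywhere. There is also $r_\delta>0$, independent of $n$, such that $\Psi_n-\Theta\le-\delta$ for $|r|\le r_\delta$.

Let $g$ be a smooth convex function which vanishes on $(-\infty,-\delta]$ and is the identity on $[\delta,\infty)$. Put
\[
 F=\Theta+g(\Psi_n-\Theta).
\]
Then $|F-\Psi_n|\le4\delta$, and $F=\Theta$ for $|r|\le r_\delta$. So $F$ is of class $C^{1,2}$ with bounded derivatives. By convexity,
\[
 \mathcal GF\ge g'\,\mathcal G\Psi_n+(1-g')\,\mathcal G\Theta ,
\]
where $g'\in[0,1]$ is evaluated at $\Psi_n-\Theta$, and the first term is absent for $|r|\le r_\delta$. If $g'<1$, then $G(r)\le5\delta$, which for small $\delta$ implies $|r|\le C\delta^{1/\theta}$.

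Let $E$ be an event in $\mathcal F^s_{t_1}$. Apply It\^o's formula to $F$ and use \eqref{diag}, \eqref{sub} and \eqref{Theta}. Since $X_t$ and $Y_t$ have the same law,
\begin{align*}
 &\E\Big(1_E\big(\Psi_n(t_2,X_{t_2},Y_{t_2})-\Psi_n(t_1,X_{t_1},Y_{t_1})\big)\Big)\\
 &\qquad\ge-8\delta-o_\varepsilon-\frac2{r_\delta}\,\E\int_s^T|\chi-\chi_n|(t,X_t)\,dt
 -\frac C\varepsilon\,\delta^{(1-\beta)/\theta-1/\beta}.
\end{align*}
The integral tends to zero as $n\to\infty$, because $X_t$ has a density. The last exponent is positive, because $\theta<\beta(1-\beta)$. Letting $n\to\infty$ and then $\delta\to0$ gives
\begin{equation}\label{submart}
 \E\Big(1_E\big(\Psi(t_2,X_{t_2},Y_{t_2})-\Psi(t_1,X_{t_1},Y_{t_1})\big)\Big)\ge-o_\varepsilon .
\end{equation}

\emph{Step 6: monotonicity.} Let $\varepsilon\to0$ in \eqref{submart}. We have $G(0)=Q(0)=0$, $H(t_2,\cdot,\cdot)=0$ and $H(t_1,x,x)=U'(t_1,x)$. By \eqref{cosy} and \eqref{rem},
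\[
 \E\big(1_E\,U'(t_1,X_{t_1})\big)\ge0\qquad\text{for all }E\in\mathcal F^s_{t_1}.
\]
The function $U'(t_1,\cdot)$ is continuous, and $X_{t_1}$ has a positive density. So $U'(t_1,\cdot)\ge0$ on $\R$. As $t_1$ and $t_2$ are arbitrary, the function
\[
 x\mapsto\frac1\kappa\int_t^{t+\kappa}P_{t'-t}\chi(t',\cdot)(x)\,dt'
\]
is nondecreasing whenever $s<t<t+\kappa\le T$. As $\kappa\to0$, these functions converge to $\chi$ as distributions on $(s,T)\times\R$. Therefore $\partial_x\chi\ge0$ there, which proves assertion 1.

\emph{Step 7: the loss of value.} We return to the initial condition $(s,x)$. Take $h=0$ and $f(t,y,u)=(2\pi(u)-1)\sin(ny)$. For a Markov control, assertion 1 and \eqref{heat} show that for a.e.\ $t$ the function
\[
 y\mapsto(2\chi(t,y)-1)\,p_{t-s}(y-x)
\]
has a version of total variation at most $C(t-s)^{-1/2}$. Integration by parts against $\sin(ny)$ gives $\VM(s,x)\le C/n$.

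On the other hand, consider the control which at time $t$ uses an action with $\pi=1$ if $\sin(nX_{[t]_m})>0$, and an action with $\pi=0$ otherwise. It belongs to $\mathcal A_s$. The law of the process $X$ does not depend on the control, so letting $m\to\infty$ gives
\[
 V(s,x)\ge\E\int_s^T|\sin(nX_t)|\,dt
 \ge\E\int_s^T\frac{1-\cos(2nX_t)}2\,dt
 \ge\frac{T-s}2-\frac1{4n^2}.
\]
Here we used $|\E\cos(2nX_t)|\le e^{-2n^2(t-s)}$. Taking $n$ large proves assertion 2.
\end{proof}

\end{document}
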